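\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\row}[2]{{#1}_{#2,\bullet}}
\newcommand{\col}[2]{{#1}_{\bullet,#2}}
\newcommand{\sphi}{\widetilde{\varphi}}
\DeclareMathOperator{\sign}{sign}

\title[Dual Certificates for Box Constrained Recovery]
{A Calculus Proof of the Dual Certificate Theorem for Co-/Sparse Box Constrained Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Whether $\ell_1$- or total variation (TV) minimization recovers a given signal with bounded
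entries can be read off from two conditions: a rank condition and the existence of a strict
dual certificate. Kuske and Petra derived this characterization from the subdifferential
calculus of polyhedral functions. Proofs of related statements use linear programming duality
or separating hyperplanes. We give a short proof of the full theorem that needs none of these
tools. Uniqueness makes an explicit smooth function coercive on the nullspace of the
measurement matrix, and its gradient at a minimizer is the certificate, up to a positive
factor. The strict inequalities in the theorem reduce to $|t|<\sqrt{1+t^2}$ and $e^t>0$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

In discrete tomography an image has to be found from fewer measurements than it has pixels.
Two kinds of prior knowledge make this possible: the gray values lie in a known range, and the
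image or its gradient is sparse. Both enter the convex program
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ \|Dx\|_1\qquad\text{subject to}\qquad Ax=b,\quad l\le x\le u .
\end{equation}
Here $A\in\R^{m\times n}$, $D\in\R^{p\times n}$ and $b\in\R^m$ are arbitrary, and
$-\infty\le l_i<u_i\le+\infty$ for all $i$. The choice $D=I$ gives $\ell_1$-minimization, and
a discrete gradient $D$ gives anisotropic TV-minimization.

A signal $\ol{x}$ is recovered when it is the \emph{only} solution of \eqref{eq:P}. The main
theorem of Kuske and Petra \cite[Thm.~2.2]{KP} characterizes this event by a rank condition and
a \emph{dual certificate} whose entries obey strict inequalities. Checking that these
conditions suffice is routine. The substance of the theorem is that uniqueness produces a
certificate, and this is the part we simplify.

\subsection{Contribution, Related Work, Organization}

\begin{description}
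\item[{\it Known Proofs}]
For $D=I$ without bounds, sufficiency goes back to Fuchs \cite{Fuchs}. Necessity was obtained
by linear programming (LP) duality in \cite{ZYC}, see also \cite{GHS}, and by separation of
convex sets in \cite[Sect.~4.4]{FR}. General $D$, still without bounds, is treated in
\cite{ZYY,JKL} by dualizing an auxiliary $\ell_\infty$-problem.

Two earlier arguments cover bounds. The one in \cite{KP} follows Gilbert \cite{Gilbert}. It
starts from the criterion $0\in\operatorname{int}\partial g(\ol{x})$ for a unique minimizer of
a polyhedral function $g$, applies the polyhedral sum rule, and then computes affine hulls and
relative interiors. Mousavi and Shen \cite[Lem.~3.1, Thm.~3.1]{MS} write the objective as a
maximum of affine functions and apply LP strong duality. Their certificate has one multiplier
for each active affine piece. In \eqref{eq:P} there can be exponentially many such pieces, so
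a further translation is needed to reach the conditions of \cite{KP}. For regularizers that are
not polyhedral we refer to \cite{FNT,HKS}.

\item[{\it A Certificate from a Gradient}]
Each of the necessity proofs just described takes the certificate from a duality, separation or
subdifferential theorem. We write it down in terms of a minimizer of one smooth function, see
\eqref{eq:G} and \eqref{eq:certificate}. There is no auxiliary LP, no limit in a smoothing
parameter, and no separate step that makes the inequalities strict. The proof uses only the
extreme value theorem, the vanishing of derivatives at a minimum, and
$\mc{N}(A)^\perp=\mc{R}(A^\top)$.

\item[{\it Borrowed Ideas}]
The theorem is that of \cite{KP}. The sufficiency argument and the expansion
\eqref{eq:expansion} are standard, compare \cite[Sect.~6.1]{ZYY} and \cite[Thm.~3.2]{JKL}.
Obtaining multipliers by minimizing a sum of exponentials is also a known device. It appears in
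the proof of Gordan's theorem in \cite[Sect.~2.2]{BL}, which follows Hiriart-Urruty, and in
Rogers' construction of equivalent martingale measures \cite{Rogers}. Square root smoothing is
customary for TV \cite{AV}. Our contribution is to combine these two devices in a single
function that yields the whole certificate at once. We know of no earlier proof of the theorem
along these lines.
\end{description}

The proof occupies Sects.~\ref{sec:directions} and \ref{sec:certificate}. The usual special
cases follow in Sect.~\ref{sec:cases}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\mc{N}(A)$, $\mc{R}(A)$ for the nullspace and range of $A$.
The rows of $D$ with index in $\Lambda$ form $\row{D}{\Lambda}$, the columns of $A$ with index
in $S$ form $\col{A}{S}$, and $\Lambda^c$, $S^c$ are the complementary index sets. Signs and
inequalities are taken entrywise. A vector with no entries has norm $0$.

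\section{Uniqueness and Strict Dual Certificates}\label{sec:main}

Throughout, $\ol{x}$ is a feasible point of \eqref{eq:P}. We record the zeros and signs of
$D\ol{x}$ by
\[
\Lambda:=\{j\in[p]\colon (D\ol{x})_j=0\},\qquad
s_j:=\sign\big((D\ol{x})_j\big)\quad(j\in\Lambda^c),
\]
and the active bounds by the diagonal matrix $\Psi\in\R^{n\times n}$ with
\[
\Psi_{ii}:=\begin{cases}-1,&\ol{x}_i=l_i,\\ 1,&\ol{x}_i=u_i,\\ 0,&l_i<\ol{x}_i<u_i.\end{cases}
\]

\subsection{Directions at a Unique Minimizer}\label{sec:directions}

On leaving a unique solution along $\mc{N}(A)$, one either raises the objective or violates an
active bound. To express this, put
\[
\varphi(h):=\sum_{j\in\Lambda^c}s_j(Dh)_j+\sum_{j\in\Lambda}|(Dh)_j|,
\qquad
\rho(h):=\max\big\{\varphi(h),(\Psi h)_1,\dots,(\Psi h)_n\big\}.
\]

\begin{lemma}\label{lem:growth}
If $\ol{x}$ is the unique solution of \eqref{eq:P}, then there is $\gamma>0$ such that
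$\rho(h)\ge\gamma\|h\|_2$ for all $h\in\mc{N}(A)$.
\end{lemma}

\begin{proof}
Let $h\in\mc{N}(A)$ satisfy $\rho(h)\le0$, and let $t>0$ be small. Then $\ol{x}+th$ is feasible,
because $\Psi h\le0$. The nonzero entries of $D\ol{x}$ keep their signs, so
\begin{equation}\label{eq:expansion}
\|D(\ol{x}+th)\|_1=\|D\ol{x}\|_1+t\varphi(h)\le\|D\ol{x}\|_1 ,
\end{equation}
and uniqueness gives $h=0$. Thus the continuous function $\rho$ is positive on the compact set
$\{h\in\mc{N}(A)\colon\|h\|_2=1\}$, and has a lower bound $\gamma>0$ there. The claim follows
from $\rho(th)=t\rho(h)$ for $t\ge0$.
\end{proof}

\subsection{Constructing Dual Certificates via Smooth Minimization}\label{sec:certificate}

\begin{theorem}[Dual Certificate, {\cite[Thm.~2.2]{KP}}]\label{thm:main}
The feasible point $\ol{x}$ is the unique solution of \eqref{eq:P} if and only if
\begin{itemize}
\item[(i)] $\mc{N}(A)\cap\mc{N}(\row{D}{\Lambda})\cap\mc{N}(\Psi)=\{0\}$, and
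\item[(ii)] there are $\alpha\in\R^p$ and $\mu\in\R^n$ with
\[
D^\top\alpha+\Psi\mu\in\mc{R}(A^\top),\qquad
\alpha_{\Lambda^c}=\sign(\row{D}{\Lambda^c}\ol{x}),\qquad
\|\alpha_\Lambda\|_\infty<1,\qquad \mu>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\ol{x}$ be the unique solution. If $h$ lies in the intersection in (i),
then $\Psi h=0$ and $\varphi(-h)=-\varphi(h)$. So $\rho(h)\le0$ or $\rho(-h)\le0$, and
Lem.~\ref{lem:growth} gives $h=0$.

For (ii) we smooth the absolute values in $\varphi$ and the maximum in $\rho$:
\begin{equation}\label{eq:G}
\sphi(h):=\sum_{j\in\Lambda^c}s_j(Dh)_j+\sum_{j\in\Lambda}\sqrt{1+(Dh)_j^2},
\qquad
G(h):=e^{\sphi(h)}+\sum_{i=1}^n e^{(\Psi h)_i}.
\end{equation}
Since $\sphi\ge\varphi$, Lem.~\ref{lem:growth} gives
$G(h)\ge e^{\rho(h)}\ge e^{\gamma\|h\|_2}$ on $\mc{N}(A)$. Hence $G$ attains its minimum over
$\mc{N}(A)$ at some point $z$, and $\nabla G(z)\in\mc{N}(A)^\perp=\mc{R}(A^\top)$. By the chain
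rule,
\[
\nabla G(z)=e^{\sphi(z)}\big(D^\top\alpha+\Psi\mu\big),
\]
where
\begin{equation}\label{eq:certificate}
\alpha_j=\begin{cases}
s_j,& j\in\Lambda^c,\\[1mm]
\dfrac{(Dz)_j}{\sqrt{1+(Dz)_j^2}}\in(-1,1),& j\in\Lambda,
\end{cases}
\qquad\qquad
\mu_i=e^{(\Psi z)_i-\sphi(z)}>0 .
\end{equation}
This pair satisfies (ii).

\emph{Sufficiency.} Assume (i) and (ii). Let $x$ be feasible and $h:=x-\ol{x}$, so that $Ah=0$
and $\Psi h\le0$. By (ii) we have $\la\alpha,D\ol{x}\ra=\|D\ol{x}\|_1$ and
$\la\alpha,Dh\ra+\la\mu,\Psi h\ra=0$. Therefore
\[
\|Dx\|_1\ \ge\ \la\alpha,Dx\ra\ =\ \|D\ol{x}\|_1-\la\mu,\Psi h\ra\ \ge\ \|D\ol{x}\|_1 .
\]
As $\|\alpha_\Lambda\|_\infty<1$, equality on the left forces
$\row{D}{\Lambda}h=\row{D}{\Lambda}x=0$. As $\mu>0$, equality on the right forces $\Psi h=0$.
By (i), both hold only for $h=0$. So every feasible $x\ne\ol{x}$ has
$\|Dx\|_1>\|D\ol{x}\|_1$.
\end{proof}

\begin{remark}
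No rank assumption on $A$ or $D$ and no strictly feasible point is needed. Degenerate cases
require no change: $\Lambda$ or $\Lambda^c$ may be empty, $\Psi$ may vanish, and if
$\mc{N}(A)=\{0\}$ then any $\gamma>0$ will do and $z=0$.
\end{remark}

\begin{remark}
The box entered through two facts only. Its points satisfy $\Psi(x-\ol{x})\le0$, and it
contains $\ol{x}+th$ for small $t>0$ whenever $\Psi h\le0$. For a polyhedron
$\{x\colon Cx\le d\}$ the same facts hold with $\row{C}{J}$ in place of $\Psi$, where $J$
indexes the inequalities active at $\ol{x}$. The theorem and its proof therefore carry over to
the polyhedral constraints of \cite{MS}, with $\mc{N}(\row{C}{J})$ in (i) and
$\row{C}{J}^\top\mu$, $\mu\in\R^{J}$, in (ii).
\end{remark}

\subsection{Case Studies: \texorpdfstring{$\ell_1$}{l1}- and TV-Minimization}\label{sec:cases}

The six criteria of \cite[Sect.~2.3]{KP} are obtained by inserting $D$ and $\Psi$.

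\begin{corollary}[Sparse signals]
Let $D=I$ and $S:=\{i\in[n]\colon\ol{x}_i\ne0\}$. Then $\ol{x}$ is the unique solution of
\eqref{eq:P}
\begin{itemize}
\item[(a)] without bounds, if and only if $\col{A}{S}$ is injective and some
$v\in\mc{R}(A^\top)$ has $v_S=\sign(\ol{x}_S)$ and $\|v_{S^c}\|_\infty<1$;
\item[(b)] with bounds $x\ge0$, if and only if $\col{A}{S}$ is injective and some
$v\in\mc{R}(A^\top)$ has $v_S=1$ and $v_{S^c}<1$;
\item[(c)] with bounds $0\le x\le1$ and $\ol{x}\in\{0,1\}^n$, if and only if some
$v\in\mc{R}(A^\top)$ has $v_S>1$ and $v_{S^c}<1$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $\Lambda=S^c$. In (a) and (b) we have $\Psi_{ii}=0$ on $S$, so (i) says that $\col{A}{S}$
is injective. In (c) the matrix $\Psi$ is invertible, so (i) holds. The entries of
$v=\alpha+\Psi\mu$ in (ii) can be chosen independently. For $i\in S$, the entry $v_i$ equals
$\sign(\ol{x}_i)$ in (a) and (b), and ranges over $(1,\infty)$ in (c). For $i\in S^c$, it ranges
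over $(-1,1)$ in (a), and over $(-\infty,1)$ in (b) and (c).
\end{proof}

\begin{remark}
For general $D$, and in particular for TV, the three corresponding criteria are
Thm.~\ref{thm:main} itself. Without bounds $\Psi=0$, and $\mu$ drops out. For $x\ge0$, the
diagonal of $\Psi$ is $-1$ at the zeros of $\ol{x}$ and $0$ elsewhere. For a binary $\ol{x}$
in the box $[0,1]^n$, we have $\Psi_{ii}=2\ol{x}_i-1\neq0$, and only (ii) remains to be checked.
\end{remark}

\section{Conclusions}

The dual certificate theorem for \eqref{eq:P} follows from minimizing one smooth function on
$\mc{N}(A)$. Uniqueness of $\ol{x}$ ensures that a minimizer exists, and stationarity is the
range condition on the certificate. The prescribed signs and both families of strict
inequalities are built into the function: the expressions in \eqref{eq:certificate} satisfy
them at every point $z$.

\end{document}
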